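# A SHORT PROOF OF STRONG CONSISTENCY IN THE HETEROSCEDASTIC PARTLY LINEAR MODEL UNDER NEGATIVELY ASSOCIATED ERRORS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the strong consistency theorems of Liang and Jing for the model $y_i=x_i\beta+g(t_i)+\sigma_ie_i$, $\sigma_i^2=f(u_i)$, with identically distributed, centered, negatively associated errors. Their conditions on the design, the smoothing weights and the functions $f,g$ on a compact interval are kept. A second moment gives consistency of the least squares slope and of the weighted slope with $f$ known. A fourth moment, a Lipschitz $g$ and stronger conditions on the weights give the rate $n^{-1/4}$ for the least squares slope, and consistency of the variance estimator and of the slope weighted by it. All the probability theory is contained in one lemma, which is proved from the definition of negative association.

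**Key words:** Partly Linear Model, Negative Association, Weighted Least Squares, Strong Consistency.

**AMS subject classifications:** 62G05, 60F15.

## 1. Introduction

Let the observations follow the model

$$y_i=x_i\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=f(u_i),\qquad 1\le i\le n. \tag{1.1}$$

The design points $(x_i,t_i,u_i)$ are nonrandom and the $e_i$ are random errors. The unknowns are the slope $\beta$ and two functions $f,g$ on a compact interval $I$.

The model with constant variance goes back to Engle et al. [4], and kernel estimators for it were studied by Speckman [15]. For (1.1) with i.i.d. errors, strong consistency is due to Chen, Ren and Hu [3]. Liang and Jing [12] extended their theorems to negatively associated (NA) errors under weaker conditions on the design and the weights. Later work with NA errors includes Baek and Liang [1] and, for wavelet estimators, Hu et al. [7].

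The proof in [12] rests on two lemmas about weighted sums, for whose proofs it refers to a separate manuscript. It then expands each estimator term by term. The variance estimator produces eight terms, some of which are subdivided again.

Our purpose is to prove both main theorems of [12] in full by a simpler argument. There are three simplifications.

- One lemma replaces the two quoted ones. Its proof uses a single one-sided truncation, which leaves no remainder sum and no recentering term to estimate. It calls on no strong law, maximal inequality or comparison theorem.
- The smoothing bias and the smoothed noise are collected in one vector that tends to zero uniformly. One deterministic inequality then serves all three slope estimators, and also gives the rate.
- The residuals are compared with the true errors in a quadratic seminorm. The eight-term expansion is replaced by one use of the Cauchy–Schwarz inequality.

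Section 2 defines the estimators and lists the assumptions. Section 3 states the theorems and credits the ingredients of the proof, which occupies Section 4.

## 2. The (Weighted) Least Squares Estimators

Let $W_{nj}(\cdot)$ and $\hat W_{nj}(\cdot)$, $1\le j\le n$, be nonrandom weight functions, possibly taking negative values. Form the $n\times n$ matrices $W$ and $V$ with entries

$$W_{ij}=W_{nj}(t_i),\qquad V_{ij}=\hat W_{nj}(u_i).$$

For $z\in\mathbb R^n$ write

$$\|z\|=\max_i|z_i|,\qquad \langle z\rangle=\frac1n\sum_{i=1}^n z_i .$$

Products, powers and reciprocals of vectors are taken coordinatewise, and dependence on $n$ is often suppressed. Put

$$\mathbf f=(f(u_i)),\quad \mathbf g=(g(t_i)),\quad \epsilon=(\sigma_ie_i),\quad \tilde x=x-Wx,\quad \tilde y=y-Wy.$$

The least squares slope with weight vector $w$ is

$$\beta_n(w)=\langle w\tilde x\tilde y\rangle/\langle w\tilde x^2\rangle .$$

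The ordinary estimator is $\hat\beta_n=\beta_n(1)$, and the weighted estimator for known $f$ is $\tilde\beta_n=\beta_n(1/\mathbf f)$. For unknown $f$, set

$$\hat f_n(u)=\sum_{j=1}^n\hat W_{nj}(u)(\tilde y_j-\tilde x_j\hat\beta_n)^2,\qquad \hat{\mathbf f}=(\hat f_n(u_i)),\qquad \bar\beta_n=\beta_n(1/\hat{\mathbf f}).$$

The estimators $\hat g_n(t),\tilde g_n(t),\bar g_n(t)$ are the values of $\sum_jW_{nj}(t)(y_j-x_jb)$ at $b=\hat\beta_n,\tilde\beta_n,\bar\beta_n$, respectively.

To state the assumptions, let

$$\Delta_n(\delta)=\max_{1\le i\le n}\Big\{\Big|1-\sum_jW_{ij}\Big|+\sum_{j:\,|t_i-t_j|>\delta}|W_{ij}|\Big\}.$$

The letters $C,C_1,C_2$ stand for positive constants.

- **(C1)** $C_1\le\langle\tilde x^2\rangle\le C_2$ for all large $n$.
- **(C2)** (i) $0<m_0\le f(u_i)\le M_0<\infty$ for all $i$; (ii) $g$ is Lipschitz on $I$; (iii) $f$ and $g$ are continuous on $I$.
- **(C3)** $\max_i\sum_j|W_{ij}|=O(1)$ and $\max_{i,j}|W_{ij}|=O(n^{-1/2}/\log n)$.
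- **(C3′)** $\max_i\sum_j|W_{ij}|=O(1)$ and $\max_{i,j}|W_{ij}|=O(n^{-1/2})$.
- **(C4)** $\Delta_n(\delta)\to0$ for every $\delta>0$.
- **(C5)** $\Delta_n(an^{-1/4})=O(n^{-1/4})$ for some $a>0$.
- **(C6)** (C3) and (C4) hold with $V,u_i$ in place of $W,t_i$.

**Remark 2.1:** These are the assumptions of [12]. Our (C1) is called (C1)(i) there, and $\Delta_n$ merges the two parts of (C4) and of (C5). We read the closed interval of [12] as bounded, since the passage from (4.14) to (4.15) in that paper uses boundedness and uniform continuity of $g$. Note that (C3) implies (C3′) and (C5) implies (C4).

## 3. Main Results

**Definition:** A sequence $\{X_j\}$ is *negatively associated* if $\operatorname{Cov}(F,G)\le0$ whenever $F$ and $G$ are coordinatewise nondecreasing functions of two disjoint finite groups of the variables and the covariance exists.

The basic theory is in Joag-Dev and Proschan [9]. We need only two immediate consequences of the definition. First, if $\{X_j\}$ is NA and $\varphi$ is monotone in either direction, then $\{\varphi(X_j)\}$ is NA. Second, splitting off one factor at a time gives

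$$E\prod_{j=1}^n\psi_j(X_j)\le\prod_{j=1}^nE\psi_j(X_j) \tag{3.1}$$

for bounded, nonnegative, nondecreasing functions $\psi_j$.

The following are Theorems 3.3 and 3.4 of [12].

**Theorem 3.1:** *In model (1.1), let the errors be identically distributed and NA, with $Ee_1=0$ and $Ee_1^2<\infty$. Assume (C1), (C2)(i)(iii), (C3′) and (C4).*

(i) *$\hat\beta_n\to\beta$ and $\tilde\beta_n\to\beta$ a.s.*

(ii) *If also $\|Wx\|=O(1)$, then*

$$\max_{i\le n}|\hat g_n(t_i)-g(t_i)|\to0\quad\text{and}\quad\max_{i\le n}|\tilde g_n(t_i)-g(t_i)|\to0\quad\text{a.s.}$$

**Theorem 3.2:** *In model (1.1), let the errors be identically distributed and NA, with $Ee_1=0$, $Ee_1^2=1$ and $Ee_1^4<\infty$. Assume (C1), (C2), (C3), (C5) and (C6).*

(i) *Almost surely,*

$$\hat\beta_n-\beta=O(n^{-1/4}), \tag{3.2}$$

$$\max_{i\le n}|\hat f_n(u_i)-f(u_i)|\to0, \tag{3.3}$$

$$\bar\beta_n\to\beta. \tag{3.4}$$

(ii) *If also $\|Wx\|=O(1)$, then $\max_{i\le n}|\bar g_n(t_i)-g(t_i)|\to0$ a.s.*

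**Remark 3.1:** The contribution of this note is the shorter route, and the individual tools are known. Strong laws like Lemma 4.1 below were studied by Li et al. [10] for independent variables and by Jing and Liang [8] for NA variables. Our proof of the lemma combines the one-sided truncation of Fuk and Nagaev [5] with a crude form of Bennett's exponential bound [2]. These devices were used under negative dependence by Shao [14], Lita da Silva [13] and Zhang [16], and [13] in particular uses Bennett's bound to shorten proofs of strong laws. Truncation followed by an exponential bound is also standard for partly linear models with independent errors; see [6, 11]. From [12] we keep the bias estimate (4.4), the splitting of $e_j^2$ into two monotone parts, and the comparison of estimated with true weights in the last step.

## 4. Proofs of the Main Results

In this section $B=(b_{ij})$ denotes a nonrandom matrix, depending on $n$, with $n$ columns and at most $n$ rows. We put

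$$\mu=\max_{i,j}|b_{ij}|,\qquad v=\max_i\sum_jb_{ij}^2 ,$$

and use $\|\cdot\|$ for the maximum norm in any dimension.

**Lemma 4.1:** *Let $\{X_j\}$ be identically distributed and NA, with $EX_1=0$ and $E|X_1|^p<\infty$ for some $p\ge2$. Write $X=(X_1,\dots,X_n)^T$.*

(1) *If $\mu=O(n^{-1/p})$ and $v=O(n^{-1/2})$, then $\|BX\|\to0$ a.s.*

(2) *If $\mu=O(n^{-1/p}/\log n)$ and $v=O(1/\log n)$, then $\|BX\|=O(1)$ a.s.*

**Proof:** We may split $B$ into its positive and negative parts, and we may replace $X$ by $-X$. So it suffices to bound $\max_i(BX)_i$ from above when all $b_{ij}\ge0$. Fix $s,\eta>0$ and put

$$\lambda=s\log n,\qquad \tau=\eta n^{1/p},\qquad Y_j=\min(X_j,\tau)\quad(j\le n).$$

Since $\sum_jP(X_j>\eta j^{1/p})\le\eta^{-p}E|X_1|^p<\infty$, almost surely $X_j\le\eta j^{1/p}$ with finitely many exceptions. The exceptional values are below $\tau$ once $n$ is large. Hence, almost surely, $BX=BY$ for all large $n$.

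We have $EY_j\le0$, $EY_j^2\le EX_1^2$ and $\lambda b_{ij}Y_j\le\lambda\mu\tau$. Taylor's formula gives $\exp z\le1+z+z^2\exp c$ whenever $z\le c$ and $c\ge0$. Therefore, by (3.1),

$$E\exp\{\lambda(BY)_i\}\le\prod_j\big(1+\lambda^2b_{ij}^2\exp(\lambda\mu\tau)EX_1^2\big)\le\exp(\lambda R_n),$$

where $R_n=\lambda v\exp(\lambda\mu\tau)EX_1^2$. By Markov's inequality,

$$P\big(\max_i(BY)_i>R_n+3/s\big)\le n\exp(-3\lambda/s)=n^{-2}.$$

The Borel–Cantelli lemma now gives

$$\limsup_n\max_i(BX)_i\le 3/s+\limsup_nR_n\quad\text{a.s.} \tag{4.1}$$

In case (1), given $s$, choose $\eta$ so small that $s\mu\tau\le1/4$ for large $n$. Then $R_n=O(n^{-1/4}\log n)\to0$, and we let $s\to\infty$ through the integers in (4.1). In case (2), take $s=\eta=1$. Then $\lambda\mu\tau$ and $\lambda v$ are bounded, and so is $R_n$. ∎

Call $B$ *admissible* if $\mu=O(n^{-1/2})$ and $\max_i\sum_j|b_{ij}|=O(1)$. Then $v=O(n^{-1/2})$, so part (1) of the lemma applies with $p=2$. Admissibility is preserved when the entries are multiplied by uniformly bounded nonrandom numbers. Applying the lemma to $(b_{ij}\sigma_j)$, we obtain under the hypotheses of either theorem

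$$\|B\epsilon\|\to0\quad\text{a.s., for each admissible }B. \tag{4.2}$$

Under the hypotheses of Theorem 3.2 we also have

$$\|B(\epsilon^2-\mathbf f)\|\to0\quad\text{a.s., for each admissible }B. \tag{4.3}$$

Indeed, $e_j^2-1$ is the sum of the two variables $(e_j^\pm)^2-E(e_1^\pm)^2$, where $e_j^\pm=\max(\pm e_j,0)$. Each is a centered, square integrable, monotone function of $e_j$. So the lemma applies to each of the two sequences, with the matrix $(b_{ij}\sigma_j^2)$.

**Proof of Theorem 3.1:** Let $\omega$ be the modulus of continuity of $g$. In the identity

$$(\mathbf g-W\mathbf g)_i=g(t_i)\Big(1-\sum_jW_{ij}\Big)+\sum_jW_{ij}\big(g(t_i)-g(t_j)\big),$$

separate the terms with $|t_i-t_j|>\delta$ from the others. This gives

$$\|\mathbf g-W\mathbf g\|\le C\big(\Delta_n(\delta)+\omega(\delta)\big), \tag{4.4}$$

with $C$ independent of $n$ and $\delta$. Letting $n\to\infty$ and then $\delta\to0$ shows that the left side tends to zero. As $W$ is admissible, (4.2) shows that the vector

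$$h=\mathbf g-W\mathbf g-W\epsilon$$

satisfies $\|h\|\to0$ a.s.

(i) By (1.1), $\tilde y=\beta\tilde x+\epsilon+h$, so that

$$\beta_n(w)-\beta=\langle w\tilde x(\epsilon+h)\rangle/\langle w\tilde x^2\rangle .$$

By (C1), for large $n$ we have $\langle\tilde x^2\rangle\ge C_1$, $\langle|\tilde x|\rangle\le C$ and $\|\tilde x\|\le Cn^{1/2}$. Hence, for any $w$, random or not, whose coordinates lie between two fixed positive constants,

$$|\beta_n(w)-\beta|\le C\big(|\langle w\tilde x\epsilon\rangle|+\|h\|\big). \tag{4.5}$$

For $w=1$ and $w=1/\mathbf f$, the single row $(w_j\tilde x_j/n)$ is admissible. Thus $\langle w\tilde x\epsilon\rangle\to0$ a.s. by (4.2), and (i) follows.

(ii) For every real $b$,

$$W(y-bx)-\mathbf g=(\beta-b)Wx-h. \tag{4.6}$$

Take $b=\hat\beta_n$ and $b=\tilde\beta_n$. ∎

**Proof of Theorem 3.2:** The hypotheses imply those of Theorem 3.1, so the preceding proof remains available. All limits and order relations below hold almost surely.

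(i) We begin with (3.2). Taking $\delta=an^{-1/4}$ in (4.4) gives $\|\mathbf g-W\mathbf g\|=O(n^{-1/4})$. Now apply Lemma 4.1 twice, with $X_j=e_j$ and $p=4$.

- By (C3), the matrix $(n^{1/4}W_{ij}\sigma_j)$ has $\mu=O(n^{-1/4}/\log n)$ and $v=O(1/\log n)$. Part (2) gives $\|W\epsilon\|=O(n^{-1/4})$, and hence $\|h\|=O(n^{-1/4})$.
- By (C1), the row $(n^{-3/4}\tilde x_j\sigma_j)$ has $\mu^2\le v=O(n^{-1/2})$. Part (1) gives $\langle\tilde x\epsilon\rangle=o(n^{-1/4})$.

So (3.2) follows from (4.5) with $w=1$.

For (3.3), write the residual vector as

$$\tilde y-\hat\beta_n\tilde x=\epsilon+d,\qquad d=h+(\beta-\hat\beta_n)\tilde x,$$

and introduce the seminorm

$$N(z)=\max_i\Big(\sum_j|V_{ij}|z_j^2\Big)^{1/2}.$$

Applying (4.3) to $(|V_{ij}|)$ gives $N(\epsilon)=O(1)$. By (C1) and (C6), $N(\tilde x)^2\le C_2n\max_{i,j}|V_{ij}|=o(n^{1/2})$. Hence, by (3.2),

$$N(d)\le C\|h\|+|\hat\beta_n-\beta|\,N(\tilde x)\to0.$$

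Since $\hat{\mathbf f}=V\big((\epsilon+d)^2\big)$, the Cauchy–Schwarz inequality gives

$$\|\hat{\mathbf f}-\mathbf f\|\le N(d)\big(2N(\epsilon)+N(d)\big)+\|V(\epsilon^2-\mathbf f)\|+\|V\mathbf f-\mathbf f\|.$$

We have just seen that the first term tends to zero. The second does so by (4.3), and the third by (4.4) with $f,V,u_i$ in place of $g,W,t_i$. This proves (3.3).

For (3.4), put $w=1/\hat{\mathbf f}$. By (3.3), the coordinates of $\hat{\mathbf f}$ eventually lie in $[m_0/2,2M_0]$. So $w$ is eventually well defined, (4.5) applies to it, and $\|w-1/\mathbf f\|\to0$. Also $\langle\epsilon^2\rangle=O(1)$, by (4.3) for the row $(1/n,\dots,1/n)$. Therefore

$$|\langle w\tilde x\epsilon\rangle|\le|\langle\tilde x\epsilon/\mathbf f\rangle|+\|w-1/\mathbf f\|\,\langle\tilde x^2\rangle^{1/2}\langle\epsilon^2\rangle^{1/2}\to0,$$

where the first term was treated in the proof of Theorem 3.1(i). Now (4.5) gives (3.4).

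(ii) Take $b=\bar\beta_n$ in (4.6). ∎
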